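# *Lost for Good*: $D+1$ Contexts Can Jam an LM Head

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model (LM) head of width $D$ passes back only the part of the logit gradient that lies in its column space. Godey and Artzi (2026) measure that 95–99% of the gradient norm falls outside this space. We ask whether training can reach 100%, and stay there, before it has learned the data. In their theoretical model, it can. Take any corpus in which no context is more frequent than a fixed inverse power of the vocabulary size $V$. Mix in $2D$ filler tokens, and add $D+1$ contexts of total frequency below $V^{-10}$. We prove that, with high probability, gradient flow from a Gaussian initialization converges to the *exactly uniform* prediction on every original context. Expressivity is not the cause. On their `SpamLang` modified in this way, width 3 can express a nearly perfect model, while training at a prescribed width $D=o(V)$ ends $(1-o(1))\log V$ above the optimum. This gap is asymptotically the largest possible, and the number of added contexts is optimal up to one.

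## 1 Introduction

The softmax bottleneck limits the distributions that a narrow LM head can express (Yang et al., 2018). Godey and Artzi (2026) argue that it also limits what training can find, because most of the logit gradient never reaches the hidden states. Their clearest example is `SpamLang`, in which each sequence repeats one symbol. Width 2 can express this language, yet their models fail to learn it when $V$ is large.

Murugan (2026) disputes this reading. The largest `SpamLang` runs contain only about five sequences per symbol. Moreover, the discarded component still updates the head, so a direction that is invisible at one step may become visible later.

This leaves a basic question open: *can the lost gradient stay lost, for all of training and for the whole language?* We show that it can. A few contexts can occupy every dimension of the head and hold it in a position where the rest of the corpus sends no signal. We call this a *jam*.

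We prove the following:

- One fixed modification jams every corpus whose contexts are individually rare. The jam is reached from random initialization, in polynomial time, at widths up to nearly $V/2$.
- The modification costs one dimension of expressivity, up to negligible error, so the failure is one of optimization.
- Fewer than $D$ added contexts cannot produce this outcome.
- If the original next-token distributions are left untouched, a comparable trap still exists, on an open set of initializations.

## 2 Theoretical Overview

This section gives the results and the mechanism. Appendix A contains the formal statements and Appendix B the proofs.

**Problem Setup.** We use the model of Godey and Artzi. Context $i$ has a frequency $f_i$, a next-token distribution $q_i$, and a freely trained hidden state $h_i\in\mathbb R^D$, which is a row of $H$. The head $W\in\mathbb R^{V\times D}$ predicts $p_i=\sigma(Wh_i)$, where $\sigma$ is the softmax. The loss $\mathcal L$ is the average cross-entropy, and its logit gradient $G$ has rows $f_i(p_i-q_i)^\top$. Training is gradient flow:
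$$\dot H=-GW,\qquad \dot W=-G^\top H. \tag{1}$$
The *lost fraction* is the Frobenius norm of the row-wise projection of $G$ onto $\ker W^\top$, divided by that of $G$.

### 2.1 Geometry: A Few Contexts Can Hold the Head

Start from a *base corpus* on a set $B$ of $m$ tokens, and call its contexts *ordinary*. We add three ingredients.

**Fillers.** There are $2D$ new tokens $x_a,y_a$, so $V=m+2D$. Each follows every ordinary context with probability $1/V$. At the uniform prediction, the error of an ordinary context is then supported on $B$ and sums to zero. If the tokens of $B$ all have the same embedding, this error lies in $\ker W^\top$. Such a configuration is normally a saddle.

**Guards.** Guard $a$, for $1\le a\le D$, is a context that favors $y_a$, almost forbids $x_a$, and treats the other tokens equally. It has frequency $\varepsilon$. Once the guards are fitted, their hidden states form a basis. Up to powers of $V$, spreading the embeddings of $B$ by $\rho$ in this basis costs the guards $\varepsilon\rho^2$.

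Suppose guard $a$ gives $x_a$ the logit $-z$. An ordinary context must keep its coordinates of order $1/z$, or it mispredicts the fillers. It therefore gains only $\rho^2/z^2$ from the spread. When $z$ is large the cost exceeds the gain, however small $\varepsilon$ is.

**A lever.** The guards alone only call for a logarithmic $z$. One more context has target logits that lie in the span of the guards' logits when $z$ is polynomially large. Cross-entropy barely charges a guard for overshooting on a token that almost never follows it, so the lever prevails.

### 2.2 Optimization: Random Initialization Finds the Jam

> **Result 1 (informal; Theorem A.1).** With probability at least $1-1/V$, gradient flow never beats chance on the ordinary contexts by more than $V^{-10}$. It converges to the uniform prediction on each of them, and the lost fraction tends to 100%.

Rare contexts move slowly. While their hidden states are still random, they act on the head as weight decay. This makes the guards' hidden states grow relative to the head and keeps them linearly independent, so the guards get fitted. The lever is fitted next. Before the ordinary contexts have moved appreciably, the parameters are enclosed by a loss barrier.

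## 3 Consequences

### 3.1 Expressivity Does Not Explain the Failure

The *excess loss* is the loss minus the entropy of the corpus. Suppose the base corpus is one-hot. Examples are `SpamLang` with polynomially long sequences, or any sufficiently long text whose contexts are all distinct.

> **Result 2 (informal; Proposition A.7).** On the jammed corpus, width 3 can achieve excess loss $O(V^{-10})$. Training at width $D$ converges to excess loss about $(1-2D/V)\log(V-2D)$. No critical point has excess loss above $\log V$.

### 3.2 The Role of Width and of the Fillers

> **Result 3 (informal; Propositions A.8 and A.9).** Converging to the uniform prediction on all ordinary contexts requires at least $D$ other contexts. In particular, the corpus built for width $D$ does not produce this outcome at width $D+2$.
>
> If the ordinary next-token distributions are left unchanged, $D$ added contexts still create an open set of initializations from which no descent path brings any ordinary context below loss $\log(V-D)$. This holds for every $D\le V-2$.

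## 4 Related Works & Discussion

**Guarantees for Narrow Heads.** The closest positive result is due to Choi et al. (2026). For equally frequent contexts with bounded, fixed-rank logits, perturbed gradient descent with weight decay removes seven eighths of the uniform predictor's excess loss once $D\ge C\sqrt V$. We show that no such guarantee holds for gradient flow on general corpora, even at widths linear in $V$ and when width 3 is nearly perfect.

**Landscapes of Factorized Models.** Two-layer linear models have no spurious local minima under squared loss (Baldi and Hornik, 1989), or under smooth convex losses when there is no bottleneck (Laurent and von Brecht, 2018). Trager et al. (2020) show that a bottleneck can create such minima for other convex losses. Yalçın et al. (2022) construct matrix completion instances on which randomly initialized gradient flow fails. To our knowledge, convergence from random initialization to chance level had not been proved for a softmax head, nor for an arbitrary underlying corpus.

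**Starvation and Poisoning.** In gradient starvation (Pezeshki et al., 2021), features learned early shrink the error that would train the others. In a jam, the error remains at its chance value. Holzmüller and Steinwart (2022) obstruct the training of a one-dimensional ReLU network by adding three data points. Lu et al. (2023) ask how much poisoned data makes a target model stationary. We need the target to be stable and to be reached as well.

**Borrowed Tools.** The conservation of $H^\top H-W^\top W$ appears in Du et al. (2018), and Min et al. (2021) use this imbalance to prove convergence. That noise acts as a regularizer goes back to Bishop (1995). Our log-determinant estimate is a continuous version of the potential argument of Hazan et al. (2007). Proposition A.8 is the usual rank-deficiency argument (Journée et al., 2010). Proposition A.9 uses maximum-entropy duality, as do Ganea et al. (2019).

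**Discussion & Limitations.** Once the jam has formed, it blocks every continuous path of non-increasing loss. Preconditioning or a different backward rule cannot undo it through such a path.

The result is a worst-case statement, and we report no experiments. Its polynomial exponents are very large. It concerns free hidden states and gradient flow without weight decay, and we make no claim that Adam or a shared backbone enters the jam. For untouched corpora we prove that a trap exists, but not that random initialization finds it.

## 5 Conclusion

The gradient that an LM head discards need not be recovered later. In the model of Godey and Artzi, $2D$ fillers and $D+1$ contexts of negligible frequency make training discard all of it, permanently, on a language that the head could express. The gradient bottleneck can therefore be an obstruction in its own right, and it can cost almost the entire $\log V$.

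## References

- Baldi, Hornik. Neural networks and principal component analysis. *Neural Networks*, 1989.
- Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 1995.
- Choi, Wang, Huang. Training dynamics of large state-transition models. arXiv:2611.30005, 2026.
- Du, Hu, Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
- Ganea, Gelly, Bécigneul, Severyn. Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. ICML, 2019.
- Godey, Artzi. Lost in backpropagation: The LM head is a gradient bottleneck. arXiv:2603.10145, 2026.
- Hazan, Agarwal, Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- Holzmüller, Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 2022.
- Journée, Bach, Absil, Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.
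- Laurent, von Brecht. Deep linear networks with arbitrary loss: All local minima are global. ICML, 2018.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- Lu, Kamath, Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. ICML, 2023.
- Min, Tarmoun, Vidal, Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. ICML, 2021.
- Murugan. Does the LM head create a harmful gradient bottleneck? A causal test. arXiv:2608.16671, 2026.
- Pezeshki et al. Gradient starvation: A learning proclivity in neural networks. NeurIPS, 2021.
- Trager, Kohn, Bruna. Pure and spurious critical points: A geometric study of linear networks. ICLR, 2020.
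- Yalçın, Zhang, Lavaei, Sojoudi. Factorization approach for low-complexity matrix completion problems. AISTATS, 2022.
- Yang, Dai, Salakhutdinov, Cohen. Breaking the softmax bottleneck. ICLR, 2018.

## A Theoretical Analysis

### A.1 Setup: Notation and Construction

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $e_j$ for the basis vector of token $j$. Put
$$r_i=p_i-q_i,\qquad \ell_i=-\langle q_i,\log p_i\rangle,\qquad \kappa_i=\mathrm{KL}(q_i\,\|\,p_i),\qquad \mathcal L=\sum_i f_i\ell_i .$$
Since $G\mathbf 1=0$, the mean row of $W$ is conserved by (1). Subtracting it from every row changes none of $H$, $G$ and $GW$. In the analysis of the flow we therefore assume $\mathbf 1^\top W=0$.

**Elementary Facts.** Along the flow, $\theta=(H,W)$ satisfies
$$\int_0^t\|\nabla\mathcal L\|^2\le\mathcal L(0),\qquad \|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(0), \tag{2}$$
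so the flow exists for all time. Adding the reverse KL divergence to $\kappa_i$ gives
$$0\le\kappa_i\le\langle r_i,\,Wh_i-\log q_i\rangle. \tag{3}$$
For any matrix $X$ with $D$ columns,
$$\|X^\top X\|^2+\|W^\top W\|^2=\|X^\top X-W^\top W\|^2+2\|XW^\top\|^2. \tag{4}$$

Let $\psi(u)=\log\big(\frac1V\sum_je^{u_j}\big)-\frac1V\sum_ju_j$, a convex function. If $V\ge16$ and $u$ has mean zero on some nonempty set of tokens, then
$$\psi(u)\ge V^{-3}\min(|u|,|u|^2). \tag{5}$$
To see this, let $u^\circ$ be $u$ minus its overall mean, so that $|u|^2\le(1+V)|u^\circ|^2$. When $|u^\circ|\le1$, all softmax probabilities on the segment $[0,u^\circ]$ are at least $e^{-2}/V$, which gives $\psi(u)\ge|u^\circ|^2/(15V)$. When $|u^\circ|\ge1$, convexity then gives $\psi(u)\ge|u^\circ|/(15V)$.

**Parameters.** Fix an integer $k$. In the list
$$1/V,\quad 1/T_0,\quad \varepsilon,\quad \gamma,\quad \delta,\quad 1/T_1,\quad \omega,\quad \eta,\quad 1/T_2,\quad \phi,$$
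each entry is the $k$-th power of the previous one. Thus $\phi=V^{-k^9}$.

The constants in $O(1)$ and $\Omega(1)$ are absolute and do not depend on $k$. We choose $k$ large relative to these constants. A factor $a^{\Omega(1)}$, for any entry $a$, then absorbs any bounded power of the earlier entries. Finally, we take $V$ large enough that $\log(1/\phi)\le\sqrt V$.

**The Jammed Corpus.** The base corpus has contexts $i\in I$, frequencies $f_i^0$ and distributions $q_i^0$ on $B$. Let $\bar f=1-D\varepsilon-\omega$. The jammed corpus has the following contexts.

| Context | Frequency | Next-token distribution |
|---|---|---|
| ordinary $i\in I$ | $\bar f f_i^0$ | $\frac mVq_i^0$ on $B$, and $\frac1V$ on each filler |
| guard $a\in\{1,\dots,D\}$ | $\varepsilon$ | proportional to $\eta$ on $x_a$, $2$ on $y_a$, and $1$ elsewhere |
| lever $0$ | $\omega$ | proportional to $V^2$ on each $x_a$, $1-\gamma$ on each $y_a$, and $1$ on $B$ |

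Set $\beta=\log2$, $s=2\log V$ and $z=s\beta/|\log(1-\gamma)|\in[\gamma^{-1},\gamma^{-2}]$. Then
$$q_0=\sigma(u^*),\qquad u^*=-\frac sz\sum_{a=1}^D(\beta e_{y_a}-z e_{x_a}). \tag{6}$$
All entries of $q_0$ are at least $V^{-4}$. For a guard, $q_{aj}\ge1/(V+1)$ when $j\ne x_a$, and $e^{-V}\le q_{a,x_a}\le\eta$.

If a guard has $|r_a|\le1/(4V)$, then
$$\kappa_a\le2V|r_a|^2+r_{a,x_a}+\eta\log(1/p_{a,x_a}). \tag{7}$$
Indeed, $\kappa_a=\sum_j\big(q_{aj}\log(q_{aj}/p_{aj})+r_{aj}\big)$, and each term with $j\neq x_a$ is at most $r_{aj}^2/p_{aj}\le2Vr_{aj}^2$.

### A.2 The Jamming Theorem

**Theorem A.1.** There are absolute constants $k$ and $V_0$ with the following property. Let $D\ge1$, $m\ge2$ and $V=m+2D\ge V_0$. Take any base corpus with $\max_if_i^0\le V^{-k^9}$. Let $H(0)$ have independent $N(0,\alpha^2)$ entries, where $1/V\le\alpha\le1$.

With probability at least $1-1/V$, for every $W(0)$ with $\|W(0)\|\le V^2$, the flow (1) on the jammed corpus satisfies:

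1. At all times, $\sum_{i\in I}f_i^0\ell_i\ge\log V-V^{-10}$.
2. The flow converges, and in the limit $p_i=\mathbf 1/V$ for every $i\in I$.
3. If some $q_i^0$ is not uniform on $B$, the lost fraction tends to $1$.
4. The bound in part 1 holds along every continuous path of non-increasing loss that starts at $\theta(t)$ for some $t\ge T_2$.

The condition on $W(0)$ covers a zero head and, with high probability, the usual Gaussian ones.

### A.3 The Trap

Write $\kappa=\sum_{a=1}^D\kappa_a$ and $\mathcal L_I=\sum_{i\in I}f_i\ell_i$. The loss differs by a constant from
$$\mathcal F=(\mathcal L_I-\bar f\log V)+\varepsilon\kappa+\omega\kappa_0 .$$
Let $u_i$ be $Wh_i$ shifted by a multiple of $\mathbf 1$ to have mean zero on $B$. It is a linear function of $h_i$, and $p_i=\sigma(u_i)$.

**Proposition A.2 (Guard coordinates).** If $\kappa\le\delta$, then for $1\le a\le D$,
$$u_a=\beta e_{y_a}-\zeta_ae_{x_a}+E_a,\qquad E_{a,x_a}=0,\quad \zeta_a\ge1,\quad \|E\|\le V^{O(1)}\sqrt\kappa. \tag{8}$$
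The vectors $h_1,\dots,h_D$ form a basis. The coordinates $c_i$ of any $h_i$ in this basis satisfy $|c_i|\le2|u_i|$. If also $\kappa_0\le\delta$, then $z/2\le\zeta_a\le2z$.

**Proposition A.3 (Barrier).** On the closed set $\mathcal J=\{\kappa\le\delta,\ \kappa_0\le\delta\}$, every ordinary context satisfies
$$\ell_i\ge\log V-\varepsilon\kappa/2,\qquad\text{and}\qquad \ell_i\ge |u_i|/(2V^3)\ \text{ if }|u_i|\ge1 .$$
No continuous path of non-increasing loss leaves $\mathcal J$ from a point with $\mathcal F<\omega\delta$. At every critical point in $\mathcal J$, all ordinary predictions are uniform.

### A.4 The Gradient Flow Viewpoint

For $h\sim N(0,\alpha^2I_D)$ and $p=\sigma(Wh)$, define
$$A(W)=\bar f\alpha^2\,\mathbb E[\operatorname{diag}(p)-pp^\top],\qquad R=\langle A(W)W,W\rangle .$$
We abbreviate $A=A(W)$. Its eigenvalues lie in $[0,1]$, so $A^2\preceq A$ and $\|AW\|^2\le R$.

Let $S_0=\emptyset$, $S_1=\{1,\dots,D\}$ and $S_2=\{0,\dots,D\}$. Write $H_n$ and $G_n$ for the rows of $H$ and $G$ indexed by $S_n$.

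**Proposition A.4 (Rare contexts act as weight decay).** With probability at least $1-1/V$, the following hold for every admissible $W(0)$. We have $\mathcal L(0)\le V^{O(1)}$ and $\|H_2(0)\|\le V^2$, and the least singular value of $H_1(0)$ is at least $V^{-4}$. For $t\le T_2$ and $\|W'\|\le T_2$,
$$\|\nabla_W\mathcal L_I(H(t),W')-A(W')W'\|\le\phi^{\Omega(1)}. \tag{9}$$
Along the flow, for $t\le T_2$,
$$-\phi^{\Omega(1)}\le\mathcal L_I-\bar f\log V\le R+\phi^{\Omega(1)}. \tag{10}$$

**Proposition A.5 (Approximate stationarity).** On this event, there is a time $t_2\le T_2$ at which
$$\kappa\le T_1^{-\Omega(1)},\qquad H_2^\top H_2\succeq V^{-9}I_D,\qquad \|H_2W^\top\|\le\eta^{-O(1)},$$
$$R+\|G_2^\top H_2\|+\|G_2WH_2^\top\|\le T_2^{-\Omega(1)} .$$

**Proposition A.6 (Capture).** At time $t_2$, the parameters lie in $\mathcal J$ and $\mathcal F<\omega\delta$.

### A.5 Expressivity, Width and Untouched Corpora

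**Proposition A.7.** If width $d$ achieves excess loss $\chi$ on the base corpus, then width $d+1$ achieves at most $\chi+V^{-10}$ on the jammed corpus. For a one-hot base corpus, one can take $d=2$ and any $\chi>0$, whereas the limit in Theorem A.1 has excess loss at least $\bar f\frac mV\log m$. Every critical point has $\mathcal L\le\log V$.

*Proof.* Give the base tokens a last coordinate $0$, and give each filler the embedding $(0,\dots,0,1)$. Choose the last coordinate of each ordinary $h_i$ so that every filler has probability $1/V$. Set the other hidden states to zero. The excess loss is at most $\frac mV\chi+(D\varepsilon+\omega)\log V$.

For one-hot data, follow Godey and Artzi: place the tokens at distinct points of the unit circle, and let each $h_i$ be a large multiple of the embedding of its next token. For such data, $\mathrm{KL}(q_i\|\mathbf 1/V)=\frac mV\log m$.

Finally, $\ell_i$ is convex in $h_i$ and equals $\log V$ at $h_i=0$. Hence $\ell_i\le\log V$ at any critical point. ∎

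**Proposition A.8.** Take any corpus, any width $D$, and an initialization $\theta(0)$ with a density. Almost surely, the flow does not converge to a point where $G\neq0$ and fewer than $D$ contexts have non-uniform predictions. If $D\ge V-1$ and all $q_{ij}>0$, it almost surely converges to zero excess loss.

**Proposition A.9.** Take any base corpus on $m\ge1$ tokens, any $D\ge1$ and any $\varepsilon\in(0,1/D)$. Add tokens $x_1,\dots,x_D,y$, so that $V=m+D+1$. Keep the ordinary distributions unchanged, and scale their frequencies by $1-D\varepsilon$. Add $D$ guards of frequency $\varepsilon$, where $q_a$ is proportional to $0$ on $x_a$, $2$ on $y$, and $1$ elsewhere.

There is a nonempty open set of parameters from which every continuous path of non-increasing loss keeps $\ell_i\ge\log(V-D)$ for all $i\in I$.

## B Proofs

### B.1 Proposition A.2

Pinsker's inequality gives $|r_a|\le\sqrt{2\kappa_a}$. Hence $|\log(p_{aj}/q_{aj})|\le V^{O(1)}\sqrt{\kappa_a}$ for $j\ne x_a$, and $p_{a,x_a}\le\eta+\sqrt{2\delta}$. Subtracting from $\log p_a$ its mean over $B$ gives (8).

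The $y$-coordinates of $u_1,\dots,u_D$ form a matrix within $\|E\|$ of $\beta I_D$. Its singular values are therefore at least $1/2$. So the $u_a$ are independent, and the $h_a$ form a basis. Reading the $y$-coordinates of $u_i=\sum_ac_{ia}u_a$ gives $|c_i|\le2|u_i|$.

If $\kappa_0\le\delta$, Pinsker's inequality likewise gives $|u_0-u^*|\le\delta^{\Omega(1)}$, and so $|c_0|\le V^{O(1)}$. Comparing coordinates $y_a$ and $x_a$ with (6), we get
$$|c_{0a}+s/z|\le\delta^{\Omega(1)},\qquad |c_{0a}\zeta_a+s|\le\delta^{\Omega(1)} .$$
Since $z\le\gamma^{-2}$, this yields $z/2\le\zeta_a\le2z$. ∎

### B.2 Proposition A.3

Let $\Pi$ set all coordinates outside $B$ to zero. Put $\rho^2=\sum_{a=1}^D|\Pi u_a|^2$, so that $\rho^2\le\|E\|^2\le V^{O(1)}\kappa$.

On $\mathcal J$, the $x$-coordinates of $u_i$ give $|u_i|\ge(z/2-\|E\|)|c_i|\ge z|c_i|/3$. Therefore
$$|\Pi u_i|\le\rho|c_i|\le3\rho|u_i|/z. \tag{11}$$
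For $i\in I$, the vector $q_i-\mathbf 1/V$ is supported on $B$, and $\Pi u_i$ sums to zero. By (5) and (11),
$$\ell_i-\log V=\psi(u_i)-\langle q_i,\Pi u_i\rangle\ \ge\ V^{-3}\min(|u_i|,|u_i|^2)-3\rho|u_i|/z. \tag{12}$$
For $|u_i|\ge1$, the right side is at least $|u_i|/(2V^3)$. For $|u_i|\le1$, it is at least $-9V^3\rho^2/(4z^2)\ge-\varepsilon\kappa/2$. This proves both inequalities.

It follows that $\mathcal F\ge\varepsilon\kappa/2+\omega\kappa_0$ on $\mathcal J$. A path leaving $\mathcal J$ passes through a point of $\mathcal J$ where $\kappa=\delta$ or $\kappa_0=\delta$. At that point $\mathcal F\ge\omega\delta$, which proves the claim about paths.

Now take a critical point in $\mathcal J$. There $\ell_i\le\log V$, by convexity in $h_i$. For $i\in I$, (12) and (11) then give
$$|u_i|\le3V^3\rho/z,\qquad |\Pi u_i|\le9V^3\rho^2/z^2. \tag{13}$$
We have $G^\top H=0$, and $\Pi u_i$ is the same linear function of $h_i$ for every context. Summing over all contexts,
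$$\sum_if_i\langle p_i,\Pi u_i\rangle=\sum_if_i\langle q_i,\Pi u_i\rangle .$$
On the left, with $Z_i=\sum_je^{u_{ij}}$,
$$\langle p_i,\Pi u_i\rangle=Z_i^{-1}\sum_{b\in B}(e^{u_{ib}}-1)u_{ib}\ge0 .$$
For a guard, this is at least $|\Pi u_a|^2/(4V)$, because $Z_a\le2V$ and $|u_{ab}|\le1$. On the right, the guards and the lever contribute zero, because their targets are constant on $B$. Thus
$$\varepsilon\rho^2/(4V)\le9V^3\rho^2/z^2 .$$
As $z\ge1/\gamma$, this forces $\rho=0$. By (13), $u_i=0$ for all $i\in I$. ∎

### B.3 Proposition A.4

By Markov's inequality, each of the bounds $\sum_{i\in I}f_i|h_i(0)|^2\le V^3$ and $\|H_2(0)\|^2\le V^4$ fails with probability at most $V^{-2}$. Together they imply $\mathcal L(0)\le V^{O(1)}$.

The distance from a row of $H_1(0)$ to the span of the other rows has the law of $\alpha|N(0,1)|$. Except with probability $V^{-3/2}$, all these distances exceed $\alpha V^{-5/2}$. The least singular value is then at least $\alpha V^{-5/2}/\sqrt D\ge V^{-4}$.

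Next,
$$\nabla_W\mathcal L_I(H,W')=\sum_{i\in I}f_i\big(\sigma(W'h_i)-q_i\big)h_i^\top .$$
At $t=0$, Gaussian integration by parts shows that its mean is $A(W')W'$. Each entry is a weighted sum of independent variables, each bounded in absolute value by a coordinate of $h_i(0)$. Also $\sum_{i\in I}f_i^2\le\phi$. By Hoeffding's inequality for sub-Gaussian variables, an entry deviates from its mean by more than $\phi^{1/4}$ with probability at most $2\exp(-\Omega(\phi^{-1/2}))$.

On the event above, the sum and its mean are $V^3$-Lipschitz in $W'$. The ball $\|W'\|\le T_2$ has a $\phi$-net with at most $(3T_2/\phi)^{VD}$ points. A union bound proves (9) at $t=0$, except with probability $V^{-2}$. The four failure probabilities sum to less than $1/V$.

Replacing $H(0)$ by $H(t)$ changes the sum by at most
$$\sum_{i\in I}f_i\big(2+\|W'\|\,|h_i(0)|\big)\,|h_i(t)-h_i(0)|\le T_2^{O(1)}\sqrt{\phi\,t\,\mathcal L(0)},$$
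by Cauchy–Schwarz and (2). This proves (9) for $t\le T_2$.

Finally, $\|W(t)\|\le T_2$ by (2). The function $\mathcal L_I$ is convex in $W$ and equals $\bar f\log V$ at $W=0$. Its tangent inequalities at $0$ and at $W(t)$, combined with (9), give (10). ∎

### B.4 Proposition A.5

Fix $n\in\{0,1,2\}$ and $t\le T_n$. By (2), $\|W\|$ and $\|H_2\|$ are at most $T_n$. Each added context outside $S_n$ has frequency at most $T_n^{-k}$. With (9), this gives
$$\dot W=-G_n^\top H_n-AW+\xi_n,\qquad\|\xi_n\|\le T_n^{-10}. \tag{14}$$
Let $\Delta_n=H_n^\top H_n-W^\top W$. Since $\dot H_n=-G_nW$, the terms in $G_n$ cancel, and
$$\|\dot\Delta_n-2W^\top AW\|\le2T_n^{-9}. \tag{15}$$
Taking traces and integrating,
$$2\int_0^{T_n}R\,dt\le\|H_n(T_n)\|^2+V^4+1. \tag{16}$$

**Stage 0: the head shrinks.** Gaussian integration by parts and the convexity of $\psi$ give
$$R=\bar f\,\mathbb E\langle\sigma(Wh),Wh\rangle\ge\bar f\,\mathbb E\,\psi(Wh).$$
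With probability at least $0.3$, we have $|Wh|\ge\alpha\|W\|/\sqrt D$. By (5), $R\ge V^{-O(1)}\min(\|W\|,\|W\|^2)$. So (16) with $n=0$ yields a time $t_0\le T_0$ at which $\|W\|\le T_0^{-\Omega(1)}$.

By that time each guard has moved by at most $2\varepsilon T_0^2$. Hence $\Delta_2(t_0)\succeq\Delta_1(t_0)\succeq2V^{-9}I_D$. Since $W^\top AW\succeq0$, (15) implies
$$H_n^\top H_n\succeq\Delta_n\succeq V^{-9}I_D\qquad\text{on }[t_0,T_n],\quad n=1,2. \tag{17}$$

**Stage 1: the guards are fitted.** On $[t_0,T_1]$, we use (15), (17) and $A^2\preceq A$ to get
$$\frac d{dt}\log\det\Delta_1\ \ge\ 2\operatorname{tr}(AW\Delta_1^{-1}W^\top)-T_1^{-8}\ \ge\ 2\|AWH_1^{-1}\|^2-T_1^{-8}.$$
The eigenvalues of $\Delta_1$ stay in $[V^{-9},T_1^2]$, so $\log\det\Delta_1$ increases by at most $V^2$. By (14), $G_1^\top=-(AW+\dot W-\xi_1)H_1^{-1}$. With (2) and (17), we obtain
$$\int_{t_0}^{T_1}\|G_1\|^2\,dt\le V^{O(1)} .$$

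By (3) and the bound $|\log q_{aj}|\le V$,
$$\frac d{dt}\|H_1\|^2=-2\varepsilon\sum_{a=1}^D\langle r_a,Wh_a\rangle\le-2\varepsilon\sum_{a=1}^D\langle r_a,\log q_a\rangle\le V^{O(1)}\|G_1\| .$$
Cauchy–Schwarz gives $\|H_1(T_1)\|^2\le V^{O(1)}\sqrt{T_1}$. By (16), there is therefore a time $t_1\in[t_0,T_1]$ with
$$R+\|G_1\|^2\le V^{O(1)}T_1^{-1/2}.$$

At time $t_1$, each guard has $|r_a|\le T_1^{-\Omega(1)}$, and the logits of all added contexts are at most $T_1^2$ in absolute value. So (7) gives $\kappa\le T_1^{-\Omega(1)}$, while $\omega\kappa_0\le\omega T_1^{O(1)}$. The upper bound in (10) now gives $\mathcal F(t_1)\le T_1^{-\Omega(1)}$. Since $\mathcal F$ does not increase, the lower bound in (10) shows that
$$\kappa\le T_1^{-\Omega(1)}\qquad\text{throughout }[t_1,T_2]. \tag{18}$$

**Stage 2: the added contexts become stationary.** Every added context has frequency at least $\omega$ and target probabilities at least $\eta/(2V)$. The bound $\mathcal L\le\mathcal L(0)$ thus gives $\|H_2W^\top\|\le\eta^{-O(1)}$ at all times. By (15), on $[0,T_2]$,
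$$\frac d{dt}\|\Delta_2\|^2\le4\operatorname{tr}(AW\Delta_2W^\top)+1\le4\|H_2W^\top\|^2+1 .$$
By (4), $\|H_2\|^2\le\eta^{-O(1)}\sqrt{T_2}$ on this interval. Combining (16) and (2),
$$\int_0^{T_2}\big(R+\sqrt{T_2}\,\|\nabla\mathcal L\|^2\big)\,dt\le\eta^{-O(1)}\sqrt{T_2}.$$
So at some $t_2\in[T_1,T_2]$, both $R$ and $\|\nabla\mathcal L\|$ are at most $\eta^{-O(1)}T_2^{-1/2}$. At that time, by (14) and (1),
$$\|G_2^\top H_2\|\le\|\nabla\mathcal L\|+\sqrt R+T_2^{-10},\qquad \|G_2WH_2^\top\|\le\|\nabla\mathcal L\|\,\|H_2\|\le\eta^{-O(1)}T_2^{-1/4}.$$
Together with (17) and (18), this proves the proposition. ∎

### B.5 Proposition A.6

All quantities are taken at time $t_2$. Proposition A.2 applies, with $\|E\|\le T_1^{-\Omega(1)}$. In this proof, write $h_0=\sum_{a=1}^Dc_ah_a$, where $c\in\mathbb R^D$.

The bound on $\|H_2W^\top\|$ gives $|c|,\zeta_a\le\eta^{-O(1)}$. Since $H_2^\top H_2=H_1^\top(I_D+cc^\top)H_1$, we also have $\|H_1^{-1}\|\le\eta^{-O(1)}$.

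Now $G_2^\top H_2=\sum_{a=1}^D(\varepsilon r_a+\omega c_ar_0)h_a^\top$, and the $(0,a)$ entry of $G_2WH_2^\top$ is $\omega\langle r_0,u_a\rangle$. Hence
$$|\varepsilon r_a+\omega c_ar_0|\le T_2^{-\Omega(1)}\qquad(1\le a\le D), \tag{19}$$
$$|\langle r_0,u_a\rangle|\le T_2^{-\Omega(1)}\qquad(0\le a\le D). \tag{20}$$

**Step 1: the lever's coordinates are negative.** By convexity and (20), $\ell_0\le\log V+\langle r_0,u_0\rangle\le\log V+1$. All entries of $q_0$ are at least $V^{-4}$, so $|u_0|\le V^{O(1)}$. Consequently $|c|\le V^{O(1)}$.

Substituting (8) into (20) gives
$$\zeta_ar_{0,x_a}\ge\beta r_{0,y_a}-T_1^{-\Omega(1)}\ge-q_{0,y_a}.$$
Let $Z$ be the total weight in the definition of $q_0$. Since $\zeta_a\ge1$, we get $p_{0,x_a}\ge(V^2-1)/Z$ for every $a$. This leaves mass at most $V/Z$ for all the other tokens together. Therefore $u_{0,x_a}\ge\log((V^2-1)/V)\ge2$.

On the other hand, $|u_{0,x_a}+c_a\zeta_a|\le|c|\,\|E\|\le1$. We conclude that
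$$c_a<0,\qquad 1/|c_a|\le\zeta_a. \tag{21}$$

**Step 2: the lever is fitted.** By (3), $\kappa_0\le\langle r_0,u_0-u^*\rangle$. In (6), substitute
$$\beta e_{y_a}-ze_{x_a}=u_a-E_a+(\zeta_a-z)e_{x_a}.$$
Using first (20), and then (19) and (21),
$$\kappa_0\le T_1^{-\Omega(1)}+\frac sz\sum_{a=1}^D(\zeta_a-z)\,r_{0,x_a}\le T_1^{-\Omega(1)}+\frac{s\varepsilon}{z\omega}\sum_{a=1}^D\frac{(\zeta_a-z)\,r_{a,x_a}}{|c_a|}.$$
There are two cases for each summand.

- If $\zeta_a\ge z$, then $p_{a,x_a}\le e^{-z}\le q_{a,x_a}$, so the summand is nonpositive.
- If $\zeta_a<z$, then $r_{a,x_a}\ge-\eta$ and (21) bound the summand by $z^2\eta$.

Thus $\kappa_0\le T_1^{-\Omega(1)}+Ds\varepsilon z\eta/\omega<\delta/3$. In particular, the parameters lie in $\mathcal J$.

**Step 3: the loss is below the barrier.** Proposition A.2 now gives $z/2\le\zeta_a\le2z$. So $r_{a,x_a}\le0$ and $\log(1/p_{a,x_a})\le3z$. By (19), $|r_a|\le V^{O(1)}\omega/\varepsilon$. Then (7) yields
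$$\varepsilon\kappa\le V^{O(1)}\omega^2/\varepsilon+3D\varepsilon z\eta<\omega\delta/3 .$$
By (10), $\mathcal L_I-\bar f\log V\le T_2^{-\Omega(1)}<\omega\delta/3$. Adding the three terms gives $\mathcal F<\omega\delta$. ∎

### B.6 Theorem A.1

By Propositions A.6 and A.3, the flow stays in $\mathcal J$ from time $t_2$ on. So does every continuous continuation of non-increasing loss. On $\mathcal J$, every ordinary context has $\ell_i\ge\log V-\varepsilon\delta/2$. Before $t_2$, the lower bound in (10) applies. This proves parts 1 and 4.

After $t_2$, all logits are bounded. For the added contexts this was shown in Stage 2. For the ordinary ones it follows from Proposition A.3 and $f_i\ell_i\le\mathcal L(0)$. The flow conserves $H^\top H-W^\top W$, so (4) shows that the trajectory is bounded.

A bounded trajectory of the gradient flow of a real-analytic function converges to a critical point (Łojasiewicz, 1984). The limit lies in $\mathcal J$, so Proposition A.3 gives part 2.

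At the limit, $GW=0$. If some $q_i^0$ is not uniform, then $G\ne0$ there. By Proposition A.2, the limiting head has rank $D$, both before and after centering. The projection onto $\ker W^\top$ is therefore continuous at the limit, which gives part 3. ∎

### B.7 Proposition A.8

Let $W^\circ$ be the centered head. Consider a critical point with $G\ne0$ at which $Hv=0$ or $W^\circ v=0$ for some unit vector $v$. Choose vectors $a,b$ with $a^\top Gb<0$, and perturb $(H,W)$ in the direction $(\lambda av^\top,\lambda^{-1}bv^\top)$.

Up to row shifts, the first-order change of the logits is $\lambda a(W^\circ v)^\top+\lambda^{-1}(Hv)b^\top$. It tends to zero as $\lambda\to0$ in the first case, and as $\lambda\to\infty$ in the second. The second derivative of the loss then tends to $2a^\top Gb<0$. So the Hessian has a negative eigenvalue.

Lee et al. (2019) prove the following for a $C^1$ map with everywhere invertible derivative: the points whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set. We apply this to the time-one map of (1). Almost surely, the flow does not converge to a critical point of the kind above.

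If fewer than $D$ predictions are non-uniform, then $H(W^\circ)^\top$ has rank below $D$. One of its factors then has a nontrivial kernel, which proves the first claim.

If all $q_{ij}>0$, the loss bounds the centered logits, and the flow converges as in B.6. Suppose $G\ne0$ at the limit. Then $G\mathbf 1=0$ and $GW^\circ=0$ force $\operatorname{rank}W^\circ\le V-2<D$. This event has probability zero, which proves the second claim. ∎

### B.8 Proposition A.9

As in B.1, there is $\delta_0>0$ such that $\kappa\le\delta_0$ implies
$$u_a=\beta e_y-\zeta_ae_{x_a}+E_a,\qquad\zeta_a\ge1,\qquad\max_j|E_{aj}|\le1/(10V).$$
The $x$-coordinates of the $u_a$ then form a strictly diagonally dominant matrix. So the $h_a$ form a basis, and every $u_i$ is a combination of the $u_a$.

Fix $i\in I$. Since $q_i$ is supported on $B$,
$$u_a-\langle q_i,u_a\rangle\mathbf 1=\beta e_y-\zeta_ae_{x_a}+E_a',\qquad\max_j|E'_{aj}|\le1/(5V).$$
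For $t\in[0,1]^D$, let $\mu_t$ equal $1$ on $B\cup\{y\}$ and $t_a$ at $x_a$. The continuous map
$$t\mapsto\big((\beta+\langle\mu_t,E_a'\rangle)/\zeta_a\big)_{a\le D}$$
sends the cube into itself, so it has a fixed point.

Normalize the corresponding $\mu_t$ to a distribution $\mu$. The fixed-point equation says that $\langle\mu,u_a\rangle=\langle q_i,u_a\rangle$ for every guard. Hence $\langle\mu,u_i\rangle=\langle q_i,u_i\rangle$. All entries of $\mu$ are at most $1/(m+1)$, so
$$\ell_i=-\langle\mu,\log p_i\rangle\ge-\langle\mu,\log\mu\rangle\ge\log(m+1)=\log(V-D).$$

Let $\mathcal F'=\mathcal L_I-(1-D\varepsilon)\log(m+1)+\varepsilon\kappa$, which differs from the loss by a constant. We have shown that $\mathcal F'\ge\varepsilon\kappa$ whenever $\kappa\le\delta_0$. So no continuous path of non-increasing loss leaves the open set $\{\kappa<\delta_0,\ \mathcal F'<\varepsilon\delta_0\}$.

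It remains to show that this set is nonempty. Let the guards' hidden states be the standard basis, and let column $a$ of $W$ be $\beta e_y-\zeta e_{x_a}$. Set $h_i=\zeta^{-1/2}\mathbf 1$ for $i\in I$. As $\zeta\to\infty$, we have $\kappa\to0$ and $\ell_i\to\log(m+1)$, so $\mathcal F'\to0$. ∎
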